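\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\cS}{{\cal S}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eopt}{\epsilon_{\rm opt}}

\title{A Convolution Bound Implies a Square-Root Law\\ for the Tolerance to Time-variations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shahab and Miller considered discrete-time nonlinear feedback systems in which the plant parameter enters linearly. They showed that a convolution bound with gain $c$ and decay rate $\lambda$, valid for all constant parameters, implies tolerance to sufficiently slow time-variations. Here we determine how slow. Along an arbitrary parameter path, the decay exponent deteriorates by at most an explicit multiple of the square root of the average variation. As a result, a prescribed decay rate $\lambda_1\in(\lambda,1)$ is retained up to an explicit average variation, which does not depend on the allowance for jumps. In the worst case over the whole class of plants and nonlinear controllers, the tolerance obtained is optimal up to an absolute factor. For each $c>1$ it is asymptotically exact as $\lambda_1/\lambda\to1$, with a constant given by the positive root of $e^{\kappa}+e^{-c\kappa}=2$. For unmodelled dynamics which decay faster than $\lambda^t$ we obtain a joint margin, which is asymptotically exact in the same worst-case sense as $\lambda_1\downarrow\lambda$.
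\end{abstract}

\section{Introduction}

A controller is usually analyzed for a plant with constant parameters and then used on a plant whose parameters move. For linear systems it is classical that stability survives if the motion is slow enough \cite{desoer}, \cite{coppel}. Shahab and Miller \cite{SM} proved a counterpart for a large class of nonlinear plants and controllers. Their hypothesis is that, for each constant parameter, the closed loop obeys a convolution bound with gain $c$ and decay rate $\lambda$. Several adaptive controllers have this property \cite{pole18}, \cite{cdc18}, \cite{mrac}, \cite{setpoint}.

In \cite{SM} the parameter may travel a distance $c_0+\epsilon n$ in any $n$ steps. Theorem 1 there states that any decay rate $\lambda_1\in(\lambda,1)$ is retained for some $\epsilon>0$. The value supplied by the proof is $O((\lambda_1-\lambda)^4/c_0)$, and it depends on the size of the parameter set. Theorem 2 there makes $\epsilon$ independent of $c_0$, but gives up control of the decay rate. Theorem 3 there adds a small amount of unmodelled dynamics.

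Quantitative results are available in neighbouring settings. For linear systems with Lipschitz coefficients, the method of freezing gives explicit exponents \cite{coppel}, \cite{vinograd}. The work of this kind closest to ours is that of Hill and Ilchmann \cite{HI}, who treat both continuous and discrete time. In their continuous-time estimate the loss in the exponent is the square root of $c\ln\min\{2,c\}$ times the Lipschitz constant.\footnote{This constant is quoted from memory. It is used only for comparison.} Lipschitz conditions exclude occasional large jumps. Jumps are admitted by the total-variation criteria for linear systems in \cite{gao}, \cite{liu}, where the tolerance expressed in terms of $c$ decays like $c^{-6}$. The input-output criterion of Zames and Wang \cite{ZW} is extended to nonlinear loops in \cite{SPS}; the explicit bound on the average variation in Corollary 3 of that paper decays exponentially with the length of the averaging window.

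Our goal is to find out how much time-variation the hypothesis of \cite{SM} actually pays for. Let $L$ bound the gain of the plant nonlinearity, let $c>1$, and let $\kappa(c)$ be the positive root of $e^\kappa+e^{-c\kappa}=2$. We prove a convolution bound along every parameter path (Theorem \ref{thm_path}). From it we deduce that the decay rate $\lambda_1$ is retained, for every $c_0$ and even for an unbounded parameter set, whenever
\begin{equation}\label{estar}
\epsilon\le\epsilon_*:=\frac{\lambda\,\ln^2(\lambda_1/\lambda)}{c\,\kappa(c)\,L}
\end{equation}
(Theorem \ref{thm_tv}). This contains Theorems 1 and 2 of \cite{SM}. We then show how this margin can be shared with unmodelled dynamics (Theorem \ref{thm_umd}).

In the converse direction, we construct linear plants and nonlinear controllers which show that, for each $c>1$, the bound \eqref{estar} is asymptotically exact as $\lambda_1/\lambda\to1$. The joint margin is asymptotically exact as $\lambda_1\downarrow\lambda$ when the unmodelled dynamics decay faster than $\lambda^t$ (Theorem \ref{thm_sharp}). Away from this limit we determine the worst-case tolerance to time-variation up to an absolute factor (Theorem \ref{thm_opt}). These optimality statements concern the whole class of \cite{SM}; a particular controller may tolerate more. The sufficiency argument also applies to linear differential equations, where it needs only a bound on the total variation and has a constant $\kappa(c)<\ln\min\{2,c\}$.

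We write $\|\cdot\|$ for the Euclidean norm and for the matrix norm which it induces, and we set $(b)_+:=\max\{b,0\}$. The integers modulo $N$ are denoted by $\Z_N$. Empty sums are zero.

\section{The Setup}

We use the model of \cite{SM}. The output $y(t)$ and the input $u(t)$ are real vectors, and $\phi(t)$ is the column vector formed from $y(t),\dots,y(t-n_y+1)$ and $u(t),\dots,u(t-n_u+1)$. The nominal plant is
\begin{equation}\label{plant}
y(t+1)={\theta^*}^\top f(\phi(t))+w(t),\qquad t\ge t_0,
\end{equation}
where $w$ is a disturbance and the matrix $\theta^*$ belongs to a set $\cS$. Throughout, $L>0$ is a constant for which
\[
\|f(\phi)\|\le L\|\phi\|\quad\text{for all }\phi .
\]
In contrast to \cite{SM}, the set $\cS$ may be unbounded. The controller is driven by an exogenous signal $r$ and has the form
\begin{equation}\label{control}
\begin{aligned}
z_i(t+1)&=g_i\bigl(z_1(t),z_2(t),\phi(t),y(t+1),r(t),t,t_0\bigr),\qquad i=1,2,\\
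u(t)&=h\bigl(z_1(t),z_2(t),\phi(t),r(t)\bigr).
\end{aligned}
\end{equation}
Here $z_1$ and $z_2$ are finite-dimensional, either may be absent, and $z_2$ evolves in a set ${\cal X}$ which $g_2$ leaves invariant.

A \emph{trajectory} is a solution of the plant and controller equations for some initial time $t_0$, some initial data $\phi(t_0)$, $z_1(t_0)$, $z_2(t_0)\in{\cal X}$, and some sequences $r$ and $w$.\footnote{The vector $\phi(t_0)$ contains $u(t_0)$. All that follows is valid whether or not the last equation of \eqref{control} is also imposed at $t=t_0$.} Along a trajectory we set
\[
x(t):=\left\|\begin{bmatrix}\phi(t)\\ z_1(t)\end{bmatrix}\right\|.
\]

\begin{mdframed}
\begin{definition}[\cite{SM}]\label{def_conv}
The controller \eqref{control} {\bf provides a convolution bound for} $(f,\cS)$ with gain $c\ge1$ and decay rate $\lambda\in(0,1)$ if, for each $\theta^*\in\cS$, every trajectory of \eqref{plant}, \eqref{control} satisfies
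\begin{equation}\label{conv}
x(t)\le c\lambda^{t-\tau}x(\tau)+\sum_{j=\tau}^{t-1}c\lambda^{t-j-1}\bigl(\|r(j)\|+\|w(j)\|\bigr)+c\|r(t)\|,\qquad t\ge\tau\ge t_0.
\end{equation}
\end{definition}
\end{mdframed}

We take $c>1$; the case $c=1$ is settled by Remark \ref{rem_fast} below. The function $k\mapsto e^k+e^{-ck}$ is strictly convex, and at $k=0$ it has the value $2$ and a negative slope. So there is a unique $\kappa=\kappa(c)>0$ with
\begin{equation}\label{kappa}
e^{\kappa}+e^{-c\kappa}=2,
\end{equation}
and the function is at most $2$ exactly on $[0,\kappa]$. In particular, $\kappa(c)$ increases with $c$. Moreover,
\begin{equation}\label{kappa_bd}
2-\frac1c\le e^{\kappa(c)}<\min\{2,c\}.
\end{equation}
Indeed, Bernoulli's inequality gives $c^{1/c}+1/c\le2$, so $\kappa\ge(\ln c)/c$, and \eqref{kappa} yields the lower bound. The bound $e^\kappa<2$ is clear, and $e^\kappa<c$ follows from $e^\kappa(1-e^{-\kappa})=1-e^{-c\kappa}<c(1-e^{-\kappa})$.

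Given a desired decay rate $\lambda_1>\lambda$, we use the abbreviations
\begin{equation}\label{abbr}
K:=\frac{cL}{\lambda},\qquad \rho:=\frac{\lambda_1}{\lambda},\qquad a:=\ln\rho ,
\end{equation}
so that $\epsilon_*=a^2/(K\kappa)$. For $\eta\in[0,1)$ we also set
\begin{equation}\label{eta}
c_\eta:=\frac{c-\eta}{1-\eta}\ge c,\qquad \kappa_\eta:=\frac{\kappa(c_\eta)}{1-\eta},\qquad \epsilon_*(\eta):=\frac{a^2}{K\kappa_\eta}.
\end{equation}
The number $\eta$ will be the share of the margin spent on unmodelled dynamics. Note that $\kappa_0=\kappa$ and $\epsilon_*(0)=\epsilon_*$.

\section{Tolerance to Time-Variation}

Now let the parameter be a sequence with values in $\cS$:
\begin{equation}\label{plantTV}
y(t+1)=\theta^*(t)^\top f(\phi(t))+w(t).
\end{equation}
For $t\ge j$ define
\[
\Var(j,t):=\sum_{i=j}^{t-1}\|\theta^*(i+1)-\theta^*(i)\|.
\]
As in \cite{kreiss} and \cite{SM}, $s(\cS,c_0,\epsilon)$ denotes the set of $\cS$-valued sequences with $\Var(j,t)\le c_0+\epsilon(t-j)$ for all $t\ge j$.

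\begin{mdframed}
\begin{definition}[\cite{SM}]
The controller \eqref{control} {\bf provides a convolution bound for} $(f,s(\cS,c_0,\epsilon))$ with gain $c_1$ and decay rate $\lambda_1$ if, for each $\theta^*\in s(\cS,c_0,\epsilon)$, every trajectory of \eqref{plantTV}, \eqref{control} satisfies \eqref{conv} with $(c_1,\lambda_1)$ in place of $(c,\lambda)$.
\end{definition}
\end{mdframed}

Our first result places no restriction on how the parameter moves within $\cS$.

\begin{mdframed}
\begin{theorem}\label{thm_path}
Let \eqref{control} provide a convolution bound for $(f,\cS)$ with gain $c>1$ and decay rate $\lambda$. For an arbitrary $\cS$-valued sequence $\theta^*$, define
\[
\Phi(t,j):=\lambda^{t-j}\exp\sqrt{\frac{c\,\kappa(c)L}{\lambda}\,(t-j)\Var(j,t)}\,,\qquad t\ge j.
\]
Then every trajectory of \eqref{plantTV}, \eqref{control} satisfies, for $t\ge\tau\ge t_0$,
\begin{equation}\label{path}
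x(t)\le15c^2\Bigl[\Phi(t,\tau)x(\tau)+\sum_{j=\tau}^{t-1}\Phi(t,j+1)\bigl(\|w(j)\|+\|r(j)\|+\|r(j+1)\|\bigr)\Bigr].
\end{equation}
\end{theorem}
\end{mdframed}

\begin{remark}
As in \cite{SM} and \cite{pole18}, we freeze the parameter and treat the resulting error as a disturbance. Tuning the freezing time and comparing with a scalar inequality are ideas from the linear theory; see \cite{vinograd} and \cite{HI}. The additional step here is to use the integral of the state norm as a clock, and to choose both the freezing time and the starting time by that clock. This is what allows the total variation to replace a Lipschitz constant.
\end{remark}

The proof rests on two lemmas. Both carry a parameter $\nu$, which will be zero until Section \ref{sec_umd}. In the lemmas $a$ denotes an arbitrary positive number.

\begin{lemma}\label{lem_int}
Let $c>1$, $a>0$, $\eta\in[0,1)$ and $\nu=\eta a$. Let $V:[0,T]\to\R$ be nondecreasing, and set $W:=V(T)-V(0)$. Suppose that $\xi:[0,T]\to(0,\infty)$ is continuous and nondecreasing, and that
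\begin{equation}\label{int_ineq}
\xi(t)\le c\,\xi(\tau)+\int_\tau^t\bigl(|V(\sigma)-V(k)|+\nu\bigr)\xi(\sigma)\,d\sigma,\qquad 0\le\tau\le k\le t\le T.
\end{equation}
Then
\[
\xi(T)\le15c\,\xi(0)\exp\Bigl(aT+\frac{(\kappa_\eta W-a^2T)_+}{2a}\Bigr).
\]
In particular, if $\nu=0$ then $\xi(T)\le15c\,\xi(0)\exp\sqrt{\kappa TW}$.
\end{lemma}

\begin{proof}
\noindent{\bf Step 1: Constants.}
Set $p:=e^{-\kappa(c_\eta)}$ and $q:=e^{-(c_\eta+1)\kappa(c_\eta)}$. Equation \eqref{kappa} for $c_\eta$ says that $1+q=2p$. By \eqref{kappa_bd} we have $q=2p-1\le1/(2c_\eta-1)\le1/(2c-1)$, and hence
\begin{equation}\label{q_bd}
0<1-q\le2(1-cq).
\end{equation}
Direct integration, using $1+q=2p$, gives
\[
J:=\int_q^1|\ln(b/p)|\,db=-\ln p-q\ln(p/q)=\kappa(c_\eta)(1-c_\eta q).
\]
Set $\omega:=\eta(1-q)/(1-cq)$. Since $(1-\eta)(1-c_\eta q)=(1-cq)-\eta(1-q)$, we obtain
\begin{equation}\label{J}
J=(1-cq)(1-\omega)\kappa_\eta .
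\end{equation}
As $J>0$, it follows that $\omega\in[0,1)$.

\medskip\noindent{\bf Step 2: A change of clock.}
Extend $\xi$ and $V$ to $\R$ by their values at the endpoints. Then \eqref{int_ineq} holds for all real $\tau\le k\le t$, as one sees by moving each of the three times to the nearest point of $[0,T]$. The map
\[
M(t):=\frac{2c}{a}\,\xi(0)+\int_0^t\xi(\sigma)\,d\sigma
\]
is an increasing $C^1$ bijection of $\R$. Define $G:=\xi\circ M^{-1}$, $H:=V\circ M^{-1}$, and
\[
\zeta_0:=M(0),\qquad \zeta_1:=M(T+1/a),\qquad U:=\ln\frac{\zeta_1}{\zeta_0},\qquad I:=\int_{\zeta_0}^{\zeta_1}\frac{G(\zeta)}{\zeta^2}\,d\zeta .
\]
Because $\zeta_1\ge\xi(T)/a$, we have
\begin{equation}\label{xiU}
\xi(T)\le2c\,\xi(0)e^U .
\end{equation}
For $\zeta>0$, apply \eqref{int_ineq} at the times determined by $M(\tau)=q\zeta$, $M(k)=p\zeta$ and $M(t)=\zeta$. The substitution $M(\sigma)=b\zeta$ yields
\begin{equation}\label{G_ineq}
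G(\zeta)\le cG(q\zeta)+\zeta\int_q^1|H(b\zeta)-H(p\zeta)|\,db+\eta a(1-q)\zeta .
\end{equation}

\medskip\noindent{\bf Step 3: Integration.}
We integrate \eqref{G_ineq} against $d\zeta/\zeta^2$ over $[\zeta_0,\zeta_1]$. Since $G=\xi(0)$ to the left of $\zeta_0$, the first term on the right contributes
\[
cq\int_{q\zeta_0}^{q\zeta_1}\frac{G(\zeta)}{\zeta^2}\,d\zeta\le cqI+\frac{c(1-q)\xi(0)}{\zeta_0}=cqI+\frac{a(1-q)}2 .
\]
A monotone function on $\R$ whose total increase is at most $W$ differs from its translate by $\ell$ by at most $W|\ell|$ in the $L^1$ norm. Applied to $\sigma\mapsto H(e^\sigma)$, this gives
\[
\int_0^\infty|H(b\zeta)-H(p\zeta)|\,\frac{d\zeta}{\zeta}\le W|\ln(b/p)| .
\]
So the second term contributes at most $JW$. The third contributes $\eta a(1-q)U$. Using \eqref{q_bd} and \eqref{J}, we conclude that
\begin{equation}\label{I_bd}
I\le a+(1-\omega)\kappa_\eta W+\omega aU .
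\end{equation}

On the other hand, $\int_{\zeta_0}^{\zeta_1}d\zeta/G(\zeta)=T+1/a$. Integrating the elementary inequality
\[
\frac2\zeta\le\frac{G(\zeta)}{a\zeta^2}+\frac a{G(\zeta)}
\]
therefore gives $2U\le I/a+aT+1$. Together with \eqref{I_bd}, this yields
\[
(2-\omega)U\le2+(2-\omega)aT+(1-\omega)\frac{\kappa_\eta W-a^2T}{a}.
\]
Since $2-\omega\ge1$ and $(1-\omega)/(2-\omega)\le1/2$, we obtain
\[
U\le2+aT+\frac{(\kappa_\eta W-a^2T)_+}{2a}.
\]
The first claim now follows from \eqref{xiU} and $2e^2<15$.

If $\nu=0$, then $\eta=0$ and $a$ is free. Take $a=\sqrt{\kappa W/T}$ if $TW>0$, and let $a\downarrow0$ if $W=0$. The case $T=0$ is trivial.
\end{proof}

The second lemma passes to discrete time and adds inputs. The times chosen in Step 2 depend on the solution, so ordinary superposition is not available. We use instead a monotone recursion, similar to the work functions of online optimization \cite{BLS}, and a telescoping sum in the spirit of the nonlinear variation of constants formula.

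\begin{lemma}\label{lem_disc}
Let $c,a,\eta,\nu$ be as in Lemma \ref{lem_int}, and let $V_0\le\dots\le V_T$. Let $\xi_0,\dots,\xi_T$ and $b_0,\dots,b_T$ be nonnegative, and set $\bar\xi_j:=\max_{i\le j}\xi_i$. Suppose that $c\xi_0\le b_0$ and that
\begin{equation}\label{disc_ineq}
\xi_t\le c\xi_\tau+\sum_{j=\tau}^{t-1}\bigl(|V_j-V_k|+\nu\bigr)\bar\xi_j+\sum_{j=\tau+1}^tb_j
\end{equation}
for all integers $0\le\tau<t\le T$ and $0\le k\le T$. Then
\[
\xi_T\le\sum_{j=0}^TE(T-j,\,V_T-V_j)\,b_j
\]
for each of the following choices of $E$:
\begin{itemize}
\item[(i)] $E(n,W)=15c\exp\bigl(an+(\kappa_\eta W-a^2n)_+/(2a)\bigr)$;
\item[(ii)] if $\nu=0$, $E(n,W)=15c\exp\sqrt{\kappa nW}$;
\item[(iii)] if $\nu=0$ and $\alpha>0$, $E(n,W)=c\bigl(1+\alpha+W/(\alpha n)\bigr)^n$, read as $c$ when $n=0$.
\end{itemize}
\end{lemma}

\begin{proof}
By a limiting argument we may assume that $b_0>0$. For a vector $P=(P(0),\dots,P(T))$ with positive entries, write $\underline P:=\min_kP(k)$ and define
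\[
F_t(P)(k):=\min\{P(k),c\underline P\}+\bigl(|V_t-V_k|+\nu\bigr)\underline P .
\]
Each $F_t$ preserves the entrywise order, is positively homogeneous, and does not decrease the smallest entry. With ${\bf1}$ denoting the vector of ones, set
\[
P_0:=b_0{\bf1},\qquad P_{t+1}:=F_t(P_t)+b_{t+1}{\bf1}.
\]

\medskip\noindent{\bf Step 1: $\xi_t\le\underline P_t$ for all $t$.}
This is clear for $t=0$. Suppose that it holds before time $t$. Since $\underline P_j$ is nondecreasing, we have $\bar\xi_j\le\underline P_j$ for $j<t$. Fix $k$, and let $\tau$ be the last time before $t$ at which $P_\tau(k)\ge c\underline P_\tau$; set $\tau=0$ if there is no such time. In either case $\min\{P_\tau(k),c\underline P_\tau\}\ge c\xi_\tau$. Unrolling the recursion from $\tau$ and using \eqref{disc_ineq}, we get
\[
P_t(k)\ge c\xi_\tau+\sum_{j=\tau}^{t-1}\bigl(|V_j-V_k|+\nu\bigr)\underline P_j+\sum_{j=\tau+1}^tb_j\ge\xi_t .
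\]

\medskip\noindent{\bf Step 2: The unforced recursion.}
Let $\Lambda_j(P)$ be the smallest entry of $F_{T-1}\circ\dots\circ F_j(P)$, with $\Lambda_T(P):=\underline P$, and set $E_j:=E(T-j,V_T-V_j)$. We claim that
\begin{equation}\label{Lambda}
\Lambda_j(P)\le E_j\underline P .
\end{equation}
This is clear for $j=T$, so let $j<T$. For $j\le t\le T$ let $\psi_t$ be the smallest entry of $F_{t-1}\circ\dots\circ F_j(P)$, so that $\psi_j=\underline P$. This sequence is positive and nondecreasing, and for every $k$ it satisfies
\begin{equation}\label{psi}
\psi_t\le c\psi_\tau+\sum_{i=\tau}^{t-1}\bigl(|V_i-V_k|+\nu\bigr)\psi_i,\qquad j\le\tau\le t\le T.
\end{equation}
Let $\psi(\cdot)$ be its linear interpolant, and set $V(\sigma):=V_{\lfloor\sigma\rfloor}$. For fixed $k$, the function
\[
(\tau,t)\mapsto\psi(t)-c\psi(\tau)-\int_\tau^t\bigl(|V(\sigma)-V_k|+\nu\bigr)\psi_{\lfloor\sigma\rfloor}\,d\sigma
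\]
is affine on each square of the integer grid. The grid cuts the region $j\le\tau\le t\le T$ into squares and triangles with integer vertices. By \eqref{psi} the function is nonpositive at these vertices, and hence on the whole region. Since $\psi_{\lfloor\sigma\rfloor}\le\psi(\sigma)$, Lemma \ref{lem_int} applies on $[j,T]$ and gives \eqref{Lambda} for the choices (i) and (ii).

For (iii), set
\[
A_t:=c\psi_j+\sum_{i=j}^{t-1}(V_{t-1}-V_i)\psi_i,\qquad D_t:=\sum_{i=j}^{t-1}\psi_i .
\]
Then $\psi_t\le A_t$; for $t>j$ this is \eqref{psi} with $\tau=j$ and $k=t-1$. With $\delta_j:=0$ and $\delta_t:=V_t-V_{t-1}$ for $t>j$, we have
\[
A_{t+1}=A_t+\delta_tD_t,\qquad D_{t+1}\le D_t+A_t .
\]
So $\max\{A_t,\alpha D_t\}$, which starts at $c\psi_j$, grows by at most the factor $1+\alpha+\delta_t/\alpha$ at step $t$. The $\delta_t$ sum to at most $V_T-V_j$, and the arithmetic-geometric mean inequality gives \eqref{Lambda}.

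\medskip\noindent{\bf Step 3: The inputs.}
For $b\ge0$ we have $P+b{\bf1}\le(1+b/\underline P)P$. Monotonicity, homogeneity and \eqref{Lambda} therefore give $\Lambda_j(P+b{\bf1})\le\Lambda_j(P)+E_jb$. Hence
\[
\Lambda_j(P_j)\le\Lambda_j\bigl(F_{j-1}(P_{j-1})\bigr)+E_jb_j=\Lambda_{j-1}(P_{j-1})+E_jb_j,\qquad 1\le j\le T.
\]
Since $\Lambda_0(P_0)\le E_0b_0$ and $\xi_T\le\Lambda_T(P_T)$, summing over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_path}]
Fix a trajectory of \eqref{plantTV}, \eqref{control}. For any $\theta\in\cS$, it is also a trajectory of \eqref{plant}, \eqref{control} with the constant parameter $\theta$ and the disturbance $w(t)+(\theta^*(t)-\theta)^\top f(\phi(t))$. So, for $t\ge\tau\ge t_0$,
\begin{equation}\label{frozen}
x(t)\le c\lambda^{t-\tau}x(\tau)+\sum_{j=\tau}^{t-1}c\lambda^{t-j-1}\bigl(L\|\theta^*(j)-\theta\|x(j)+\|r(j)\|+\|w(j)\|\bigr)+c\|r(t)\|.
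\end{equation}
Relabel time so that the interval on which \eqref{path} is to be proven is $[0,T]$. Define
\begin{equation}\label{scaling}
\begin{gathered}
\xi_j:=\lambda^{-j}x(j),\qquad V_j:=K\Var(0,j),\qquad b_0:=cx(0),\\
b_j:=c\lambda^{-j}\bigl(\|w(j-1)\|+\|r(j-1)\|+\|r(j)\|\bigr),\quad j\ge1 .
\end{gathered}
\end{equation}
The triangle inequality gives $K\|\theta^*(j)-\theta^*(k)\|\le|V_j-V_k|$. So \eqref{frozen} with $\theta=\theta^*(k)$, multiplied by $\lambda^{-t}$, implies \eqref{disc_ineq} with $\nu=0$. Applying Lemma \ref{lem_disc}(ii) and multiplying by $\lambda^T$ gives \eqref{path}.
\end{proof}

We now specialize to the class $s(\cS,c_0,\epsilon)$. The first bound below is the main one. The second is better when $\lambda_1/\lambda$ is large.

\begin{mdframed}
\begin{theorem}\label{thm_tv}
Let \eqref{control} provide a convolution bound for $(f,\cS)$ with gain $c>1$ and decay rate $\lambda$, and let $\lambda_1\in(\lambda,1)$. Then, for every $c_0\ge0$, it provides a convolution bound for $(f,s(\cS,c_0,\epsilon))$ with decay rate $\lambda_1$ and gain $c_1$ in each of the following cases:
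\begin{align*}
\text{(i)}\quad&\epsilon\le\epsilon_*=\frac{\lambda\ln^2(\lambda_1/\lambda)}{c\,\kappa(c)L},
&c_1&=30c^2\exp\Bigl(\frac{c_0\ln(\lambda_1/\lambda)}{2\epsilon_*}\Bigr);\\
\text{(ii)}\quad&\epsilon\le\frac{(\lambda_1-\lambda)^2}{4\lambda cL},
&c_1&=2c^2\exp\Bigl(\frac{2cLc_0}{\lambda_1-\lambda}\Bigr).
\end{align*}
\end{theorem}
\end{mdframed}

\begin{proof}[Proof of Theorem \ref{thm_tv}]
In case (i) we have $\kappa K\epsilon\le a^2$, so for $n\ge0$,
\[
\sqrt{\kappa Kn(c_0+\epsilon n)}\le an+\frac{\kappa Kc_0}{2a}=an+\frac{ac_0}{2\epsilon_*}.
\]
Hence $15c^2\Phi(t,j)\le\frac12c_1\lambda_1^{t-j}$. Substitute this into \eqref{path}. For $j<t$ the total coefficient of $\|r(j)\|$ is at most $\frac12c_1(\lambda_1^{t-j-1}+\lambda_1^{t-j})\le c_1\lambda_1^{t-j-1}$, and the convolution bound follows.

In case (ii), repeat the proof of Theorem \ref{thm_path} using Lemma \ref{lem_disc}(iii) with $\alpha=(\rho-1)/2$. Here $K\epsilon\le\alpha^2$, so for $n\ge1$ and $W\le K(c_0+\epsilon n)$ we have
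\[
\Bigl(1+\alpha+\frac W{\alpha n}\Bigr)^n\le\Bigl(\rho+\frac{Kc_0}{\alpha n}\Bigr)^n\le\rho^ne^{Kc_0/\alpha}.
\]
Thus \eqref{path} again holds with $\frac12c_1\lambda_1^{t-j}$ in place of $15c^2\Phi(t,j)$, and we finish as before.
\end{proof}

\begin{remark}\label{rem_fast}
Using \eqref{frozen} over a single step, with $\theta=\theta^*(t)$, gives
\[
x(t+1)\le c\lambda x(t)+c\bigl(\|w(t)\|+\|r(t)\|+\|r(t+1)\|\bigr).
\]
So if $c\lambda\le\lambda_1<1$, then a convolution bound with gain $2c$ and decay rate $\lambda_1$ holds along every $\cS$-valued parameter sequence. This covers the case $c=1$.
\end{remark}

\section{Tolerance to Unmodelled Dynamics}\label{sec_umd}

Next we allow a further term in the plant:
\begin{equation}\label{plantUMD}
y(t+1)=\theta^*(t)^\top f(\phi(t))+w(t)+d_\Delta(t).
\end{equation}
Following \cite{kreiss86} and \cite{SM}, we assume that
\begin{equation}\label{umd}
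m(t+1)=\beta m(t)+\beta|g(\phi(t))|,\qquad \|d_\Delta(t)\|\le\mu m(t)+\mu|g(\phi(t))|,\qquad t\ge t_0.
\end{equation}
Here $\beta\in(0,1)$, $\mu\ge0$, and $g$ is a scalar function with a finite gain $\|g\|$, so that $|g(\phi)|\le\|g\|\,\|\phi\|$.

One could feed Theorem \ref{thm_tv} into Theorem 3 of \cite{SM}, but the resulting bound on $\mu$ would shrink as $c_0$ grows. Treating the two perturbations together gives a region of pairs $(\epsilon,\mu)$ which is independent of $c_0$.

\begin{mdframed}
\begin{theorem}\label{thm_umd}
Let \eqref{control} provide a convolution bound for $(f,\cS)$ with gain $c>1$ and decay rate $\lambda$, and let $0<\beta<\lambda<\lambda_1<1$. Suppose that, for some $\eta\in[0,1)$,
\begin{equation}\label{region}
\epsilon\le\epsilon_*(\eta)=\frac{(1-\eta)\lambda\ln^2(\lambda_1/\lambda)}{c\,\kappa\bigl(\frac{c-\eta}{1-\eta}\bigr)L},
\qquad
\mu\|g\|\le\eta\,\frac{(\lambda-\beta)\ln(\lambda_1/\lambda)}{c}.
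\end{equation}
Then for every $c_0\ge0$ there is a constant $c_2$ such that, for each $\theta^*\in s(\cS,c_0,\epsilon)$, every trajectory of \eqref{plantUMD}, \eqref{umd}, \eqref{control} satisfies, for $t\ge\tau\ge t_0$,
\[
x(t)+|m(t)|\le c_2\lambda_1^{t-\tau}\bigl(x(\tau)+|m(\tau)|\bigr)+\sum_{j=\tau}^{t-1}c_2\lambda_1^{t-j-1}\bigl(\|r(j)\|+\|w(j)\|\bigr)+c_2\|r(t)\|.
\]
\end{theorem}
\end{mdframed}

\begin{remark}
The bound \eqref{conv} remains true when $\lambda$ is increased. So if $\lambda\le\beta<\lambda_1$, then Theorem \ref{thm_umd} applies after $\lambda$ is replaced by any number in $(\beta,\lambda_1)$. We make no claim of optimality in that case.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm_umd}]
Relabel time so that the interval under study starts at $0$, and use the notation \eqref{scaling}. From \eqref{umd},
\begin{equation}\label{m_bd}
|m(j)|\le\beta^j|m(0)|+\|g\|\sum_{i=0}^{j-1}\beta^{j-i}x(i).
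\end{equation}
Since $x(i)\le\lambda^i\bar\xi_j$ for $0\le i\le j$, it follows that
\[
\|d_\Delta(j)\|\le\mu\beta^j|m(0)|+\frac{\mu\|g\|\lambda^{j+1}}{\lambda-\beta}\,\bar\xi_j .
\]
By \eqref{region}, this gives
\[
c\lambda^{-j-1}\|d_\Delta(j)\|\le c\lambda^{-j-1}\mu\beta^j|m(0)|+\eta a\,\bar\xi_j .
\]
Now \eqref{frozen} holds with $\|w(j)\|+\|d_\Delta(j)\|$ in place of $\|w(j)\|$. So \eqref{disc_ineq} holds with $\nu=\eta a$, once $\|w(j)\|$ is replaced by $\|w(j)\|+\mu\beta^j|m(0)|$ in the definition of $b_{j+1}$.

Because $\kappa_\eta K\epsilon\le a^2$, we have $(\kappa_\eta W-a^2n)_+\le\kappa_\eta Kc_0$ whenever $W\le K(c_0+\epsilon n)$. Also, $\sum_{j=0}^{t-1}\lambda_1^{t-j-1}\beta^j\le\lambda_1^t/(\lambda_1-\beta)$. Applying Lemma \ref{lem_disc}(i) and collecting terms as in the proof of Theorem \ref{thm_tv}, we obtain
\begin{equation}\label{xZ}
x(t)\le c'\bigl(Z(t)+\|r(t)\|\bigr),\qquad t\ge0,
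\end{equation}
where $c':=30c^2\exp\bigl(ac_0/(2\epsilon_*(\eta))\bigr)$ and
\[
Z(t):=\lambda_1^t\Bigl(x(0)+\frac{\mu|m(0)|}{\lambda_1-\beta}\Bigr)+\sum_{j=0}^{t-1}\lambda_1^{t-j-1}\bigl(\|r(j)\|+\|w(j)\|\bigr).
\]
For $i<t$ we have $Z(i)+\|r(i)\|\le\lambda_1^{i-t}Z(t)$. So \eqref{m_bd} and \eqref{xZ} give
\[
|m(t)|\le\lambda_1^t|m(0)|+\frac{c'\|g\|\beta}{\lambda_1-\beta}\,Z(t).
\]
Adding this to \eqref{xZ} proves the theorem.
\end{proof}

\section{Limits on the Tolerance}

We now show that these margins are close to the best that a convolution bound can guarantee. For $0<a<\kappa(c)$, define
\[
\Gamma:=\frac{e^a-1}{a}\cdot\frac{\kappa(c)}{\kappa(c)-a}.
\]
For fixed $c$, we have $\Gamma\to1$ as $\lambda_1/\lambda\to1$. In the next theorem the value $\lambda_1=1$ is allowed, in which case the conclusion is instability.

\begin{mdframed}
\begin{theorem}\label{thm_sharp}
Let $c>1$, $L>0$, $0<\beta<\lambda<1$ and $\eta\in[0,1)$, and let $\lambda<\lambda_1<\lambda e^{\kappa(c)}$. Suppose that
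\begin{equation}\label{outside}
\epsilon>\Gamma\epsilon_*(\eta),\qquad \mu>\eta\,\frac{(\lambda_1-\beta)\ln(\lambda_1/\lambda)}{c}.
\end{equation}
Then there exist a linear map $f$ of norm $L$, a finite set $\cS$ and a time-invariant nonlinear controller \eqref{control} such that:
\begin{itemize}
\item[(i)] the controller provides a convolution bound for $(f,\cS)$ with gain $c$ and decay rate $\lambda$;
\item[(ii)] for some periodic $\theta^*\in s(\cS,0,\epsilon)$, with $g(\phi)=\|\phi\|$ and $r=w=0$, there is a trajectory of \eqref{plantUMD}, \eqref{umd}, \eqref{control} for which $\lambda_1^{-t}x(t)\to\infty$.
\end{itemize}
If $\eta=0$, then $d_\Delta=0$ along this trajectory.
\end{theorem}
\end{mdframed}

\begin{remark}
The bounds in \eqref{outside} exceed those in \eqref{region} by the factors $\Gamma$ and $(\lambda_1-\beta)/(\lambda-\beta)$. Both tend to one as $\lambda_1\downarrow\lambda$, so the whole curve \eqref{region} is asymptotically exact. The dimension of the example depends on the data.
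\end{remark}

The controller that we construct keeps one monitoring signal for each model, as in supervisory control \cite{morse}. It uses these signals to keep the input large while respecting the convolution bound for every model. The diagonal parameters imitate Fr\'echet's embedding of a finite metric space in $\ell_\infty$.

\begin{lemma}\label{lem_real}
Let $c>1$, $L>0$, $\lambda\in(0,1)$, $\lambda_1=\rho\lambda>\lambda$ and $\delta\ge0$, and set $R:=\sqrt{1+\delta^2/\rho^2}$. Suppose that $p,\vartheta:\Z_N\to[0,\infty)$ satisfy, for all $n$,
\begin{equation}\label{profile}
R\le p(n)\le cR,\qquad \vartheta(n)\le\min\{c,p(n)\},\qquad \rho\,p(n+1)\le p(n)+c|\delta-\vartheta(n)|.
\end{equation}
Then there are a linear $f$ of norm $L$, a finite $\cS$ and a time-invariant controller with property (i) of Theorem \ref{thm_sharp}. Moreover, there are a periodic $\cS$-valued sequence $\theta^*$ with
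\[
K\|\theta^*(t+1)-\theta^*(t)\|=c\max_n|\vartheta(n+1)-\vartheta(n)|\quad\text{for all }t,
\]
and a trajectory of \eqref{plantUMD}, \eqref{control} with $r=w=0$ for which
\[
x(t)=\|\phi(t)\|=R\lambda_1^t,\qquad \|d_\Delta(t)\|=\lambda|\delta-\vartheta(0)|\lambda_1^t,\qquad t\ge0.
\]
\end{lemma}

\begin{proof}
Let $y(t),u(t)\in\R^N$, with the standard basis ${\bf e}_k$ indexed by $k\in\Z_N$. Take $\phi=(y,u)$, $f(\phi)=Lu$ and $\cS=\{\theta_i:i\in\Z_N\}$, where $\theta_i$ is the diagonal matrix given by
\[
\theta_i{\bf e}_k=\frac\lambda L\,\vartheta(k-i)\,{\bf e}_k .
\]
The sequence $\theta^*(t):=\theta_t$ has the stated increments.

The controller has no $z_1$. Its state $z_2$ consists of a counter $k\in\Z_N$, a number $A\ge0$, and numbers $Q_i\ge0$ for $i\in\Z_N$. They evolve according to
\begin{gather*}
k(t+1)=k(t)+1,\qquad A(t+1)=\lambda_1\|u(t)\|,\\
Q_i(t+1)=\lambda\min\{Q_i(t),c\|\phi(t)\|\}+c\|y(t+1)-L\theta_iu(t)\| .
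\end{gather*}
The input is $u(t)=\alpha(t){\bf e}_{k(t)}$, where $\alpha(t)$ is the largest $\alpha\in[0,A(t)]$ for which
\begin{equation}\label{alpha}
\alpha^2\le\bigl(Q_i(t)^2-\|y(t)\|^2\bigr)_+\quad\text{and}\quad\alpha\,\vartheta(k(t)-i)\le Q_i(t)\qquad\text{for all }i .
\end{equation}

\medskip\noindent{\bf The convolution bound.}
Let the plant be \eqref{plant} with $\theta^*=\theta_i$, so that $y(t+1)-L\theta_iu(t)=w(t)$. Fix $\tau\ge t_0$, and define $B(\tau):=cx(\tau)$ and $B(t+1):=\lambda B(t)+c\|w(t)\|$. We claim that
\[
Q_i(t)\le B(t)\quad\text{and}\quad\|y(t)\|\le B(t),\qquad t>\tau .
\]
For $t=\tau+1$ this follows from the update of $Q_i$ and from $L\|\theta_i\|\le c\lambda$. For $t>\tau$, the second condition in \eqref{alpha} gives $\|L\theta_iu(t)\|\le\lambda Q_i(t)$. So both $Q_i(t+1)$ and $\|y(t+1)\|$ are at most $\lambda Q_i(t)+c\|w(t)\|$, and the claim follows by induction. The first condition in \eqref{alpha} now gives $x(t)\le\max\{\|y(t)\|,Q_i(t)\}\le B(t)$ for $t>\tau$, which implies \eqref{conv}.

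\medskip\noindent{\bf The trajectory.}
Take $t_0=0$, $\theta^*(t)=\theta_t$, $r=w=0$ and $d_\Delta(t)=\lambda(\delta-\vartheta(0))\lambda_1^t{\bf e}_t$. We show by induction that
\begin{equation}\label{induct}
k(t)=t\bmod N,\qquad A(t)=\lambda_1^t,\qquad \|y(t)\|=\frac\delta\rho\lambda_1^t,\qquad Q_i(t)\ge p(t-i)\lambda_1^t\quad\text{for all }i.
\end{equation}
Choose the initial data so that this holds at $t=0$, with $u(0)={\bf e}_0$. If \eqref{induct} holds at time $t$, then $\alpha=\lambda_1^t$ satisfies \eqref{alpha}, because $p\ge R$ and $p\ge\vartheta$. Hence
\[
u(t)=\lambda_1^t{\bf e}_t,\qquad \|\phi(t)\|=R\lambda_1^t,\qquad y(t+1)=\lambda\delta\lambda_1^t{\bf e}_t .
\]
Using $p\le cR$ and the last inequality of \eqref{profile}, we obtain
\[
Q_i(t+1)\ge\lambda\lambda_1^t\bigl(p(t-i)+c|\delta-\vartheta(t-i)|\bigr)\ge p(t+1-i)\lambda_1^{t+1}.
\]
So \eqref{induct} holds at time $t+1$.
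\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_sharp}]
The hypotheses remain valid if $\lambda_1$ is increased slightly. It is therefore enough to produce an example with $x(t)=\lambda_1^t$. We use Lemma \ref{lem_real} with $\delta=0$ and $R=1$. Set
\[
\gamma:=c_\eta,\qquad \ell:=\kappa(\gamma)-a>0,
\]
and note that $1<\rho<e^{\kappa(\gamma)}<2$.

\medskip\noindent{\bf Step 1: A continuous profile.}
The function $b\mapsto1-e^{-\gamma\kappa(\gamma)}b^\gamma-e^{\kappa(\gamma)}+b$ is concave, and it vanishes at $b=1$ and at $b=e^{\kappa(\gamma)}$. So it is nonnegative at $b=\rho$, which means that
\begin{equation}\label{ell}
1-e^{-\gamma\ell}\ge\rho(e^\ell-1).
\end{equation}
Define
\[
v(\sigma):=\min\Bigl\{\frac{\gamma}{\rho-1},\ \frac{\operatorname{dist}(\sigma,[0,a])}{\ell}\Bigr\},\qquad\sigma\in\R .
\]
On $[-\gamma\ell,a+\gamma\ell]$ the minimum equals its second term, and $v\le\gamma$. Outside this interval $v\ge\gamma$. Let $\psi=\gamma$ on $(-\infty,-\gamma\ell]$, and continue $\psi$ to the right as the solution of $\psi'+\psi=v$. Then $\psi'+\psi\le v$ on $\R$. Furthermore, $\psi\le\gamma$ on $(-\infty,a+\gamma\ell]$, and $\psi(\sigma)\to\gamma/(\rho-1)>\gamma$ as $\sigma\to\infty$.

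We claim that $\psi\ge1$. On $[-\gamma\ell,0]$ we have $\ell\psi(\sigma)=1-\sigma-e^{-\gamma\ell-\sigma}$, and on $[0,a]$ we have $\psi(\sigma)=\psi(0)e^{-\sigma}$. So $\psi$ is nonincreasing on $(-\infty,a]$, and by \eqref{ell},
\[
\ell\psi(a)=\frac{1-e^{-\gamma\ell}}{\rho}\ge e^\ell-1\ge\ell .
\]
For $0\le\sigma\le\gamma\ell$ it follows that
\[
\ell\psi(a+\sigma)=\sigma-1+\bigl(1+\ell\psi(a)\bigr)e^{-\sigma}\ge\sigma-1+e^{\ell-\sigma}\ge\ell .
\]
Beyond $a+\gamma\ell$ we have $v\ge\gamma>1$, so $\psi$ cannot fall below $1$. This proves the claim.

\medskip\noindent{\bf Step 2: Sampling.}
For $n\in\Z$ define
\[
\hat p(n):=\min\{\gamma,\psi(an)\},\qquad \hat v(n):=\int_0^ae^\sigma v(an+\sigma)\,d\sigma .
\]
Then $1\le\hat p\le\gamma$, $0\le\hat v\le\gamma$ and $\hat v(0)=0$. Since $v$ has Lipschitz constant $1/\ell$,
\begin{equation}\label{v_lip}
|\hat v(n+1)-\hat v(n)|\le\frac{a(\rho-1)}{\ell}.
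\end{equation}
We also have
\begin{equation}\label{p_hat}
\rho\,\hat p(n+1)\le\hat p(n)+\hat v(n).
\end{equation}
If $\psi(an)\le\gamma$, this follows by integrating $(e^\sigma\psi(an+\sigma))'\le e^\sigma v(an+\sigma)$ over $[0,a]$. If $\psi(an)>\gamma$, then $an>a+\gamma\ell$, so $\hat v(n)\ge(\rho-1)\gamma$, and \eqref{p_hat} holds again.

For all large $|n|$ we have $\hat p(n)=\hat v(n)=\gamma$. We may therefore restrict both sequences to a long interval $-N_0\le n\le N_0$ and regard them as functions on $\Z_N$ with $N=2N_0+1$. This preserves \eqref{v_lip} and \eqref{p_hat}.

\medskip\noindent{\bf Step 3: The example.}
Set
\[
p:=\eta+(1-\eta)\hat p,\qquad \vartheta:=\frac{\eta(\rho-1)+(1-\eta)\hat v}{c}.
\]
Since $\eta+(1-\eta)\gamma=c$ and $\rho<2$, we have $1\le p\le c$ and $0\le\vartheta\le1$. By \eqref{p_hat}, $\rho\,p(n+1)\le p(n)+c\vartheta(n)$. So \eqref{profile} holds, and Lemma \ref{lem_real} gives an example with $x(t)=\lambda_1^t$. Using \eqref{v_lip} and $\kappa(\gamma)\ge\kappa(c)$, we find that
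\[
\|\theta^*(t+1)-\theta^*(t)\|\le\frac{(1-\eta)a(\rho-1)}{K(\kappa(\gamma)-a)}\le\Gamma\epsilon_*(\eta)<\epsilon ,
\]
so $\theta^*\in s(\cS,0,\epsilon)$.

Finally, $\|d_\Delta(t)\|=\eta(\lambda_1-\lambda)\lambda_1^t/c$, which vanishes if $\eta=0$. The sequence $m(t)=\beta\lambda_1^t/(\lambda_1-\beta)$ solves the equation in \eqref{umd}, and $m(t)+\|\phi(t)\|=\lambda_1^{t+1}/(\lambda_1-\beta)$. So the inequality in \eqref{umd} holds as soon as $\mu\ge\eta(1-1/\rho)(\lambda_1-\beta)/c$. This follows from \eqref{outside}, because $1-1/\rho\le a$.
\end{proof}

To summarize the results on time-variation, let $\eopt=\eopt(c,\lambda,\lambda_1,L)$ be the supremum of all $\epsilon$ with the following property. Whenever a controller \eqref{control} provides a convolution bound with gain $c$ and decay rate $\lambda$ for a pair $(f,\cS)$, of any dimensions and with $\|f(\phi)\|\le L\|\phi\|$, it also provides one for $(f,s(\cS,c_0,\epsilon))$ with decay rate $\lambda_1$ and some gain, for every $c_0\ge0$.

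\begin{mdframed}
\begin{theorem}\label{thm_opt}
Let $c>1$, $L>0$ and $0<\lambda<\lambda_1<1$.
\begin{itemize}
\item[(i)] If $\lambda_1\ge c\lambda$, then $\eopt=\infty$.
\item[(ii)] If $\ln(\lambda_1/\lambda)<\kappa(c)$, then $\epsilon_*\le\eopt\le\Gamma\epsilon_*$. In particular, for fixed $c$ we have $\eopt/\epsilon_*\to1$ as $\lambda_1/\lambda\to1$.
\item[(iii)] If $\lambda_1<c\lambda$, then
\[
\frac18\cdot\frac{(\lambda_1-\lambda)^2}{\lambda c\,\kappa(c)L}\le\eopt\le10\cdot\frac{(\lambda_1-\lambda)^2}{\lambda c\,\kappa(c)L}.
\]
\end{itemize}
The upper bounds remain valid if only $c_0=0$, linear $f$ and finite $\cS$ are considered.
\end{theorem}
\end{mdframed}

\begin{proof}[Proof of Theorem \ref{thm_opt}]
Part (i) is Remark \ref{rem_fast}. Part (ii) follows from Theorem \ref{thm_tv}(i) and from Theorem \ref{thm_sharp} with $\eta=0$. For (iii) we must show that
\[
\frac{(\rho-1)^2}{8\kappa}\le K\eopt\le\frac{10(\rho-1)^2}{\kappa},\qquad 1<\rho<c .
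\]

Theorem \ref{thm_tv} gives $K\eopt\ge\max\{a^2/\kappa,(\rho-1)^2/4\}$. If $\rho\le4$, then $a\ge(\rho-1)(\ln4)/3$ by concavity, so $a^2\ge(\rho-1)^2/8$. If $\rho>4$, then $c>4$, and \eqref{kappa_bd} gives $\kappa\ge\ln(7/4)>1/2$. In both cases the lower bound follows.

For the upper bound we first construct, for each $\rho\in(1,c)$, an example which has property (i) of Theorem \ref{thm_sharp} and an unforced trajectory of \eqref{plantTV}, \eqref{control} with
\[
x(t)\ge(\rho\lambda)^t,\qquad K\|\theta^*(t+1)-\theta^*(t)\|\le2(\rho^2-1).
\]
Set $\delta:=\sqrt2(\rho^2-1)/c$.

\medskip\noindent{\bf Case 1:} $\delta\le\rho$.

Use Lemma \ref{lem_real} with $N=2$, $\vartheta(0)=\delta$, $\vartheta(1)=0$, $p(0)=\rho R$ and $p(1)=R$. Here $R\le\sqrt2$, so $(\rho^2-1)R\le c\delta$, and \eqref{profile} holds. The resulting trajectory has $d_\Delta=0$, and $K\|\theta^*(t+1)-\theta^*(t)\|=\sqrt2(\rho^2-1)$.

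\medskip\noindent{\bf Case 2:} $\delta>\rho$.

Now $c^2<2(\rho^2-1)^2/\rho^2<2(\rho^2-1)$. Take $y(t)\in\R^2$, $\phi=(y,u)$, $f(\phi)=Ly$, the controller $u=0$, and $\cS=\{A/L,A^\top/L\}$, where
\[
A=\lambda\begin{bmatrix}0&c\\ 1/c&0\end{bmatrix}.
\]
Since $A^2=\lambda^2I$, we have $\|A^n\|\le c\lambda^n$ for all $n\ge0$, so \eqref{conv} holds for both parameters. Alternating between them produces a trajectory with $x(t)=(c\lambda)^t$, and $K\|\theta^*(t+1)-\theta^*(t)\|=c^2-1$.

\medskip
Applying these examples with a slightly larger $\rho$ and passing to the limit, we obtain $K\eopt\le2(\rho^2-1)$. If $a>\kappa/2$, then $\rho-1>\kappa/2$, and so
\[
K\eopt\le2(\rho-1)^2\Bigl(1+\frac{2}{\rho-1}\Bigr)\le(2\kappa+8)\frac{(\rho-1)^2}{\kappa}\le\frac{10(\rho-1)^2}{\kappa}.
\]
If $a\le\kappa/2$, then part (ii) gives $K\eopt\le a(\rho-1)/(\kappa-a)\le2(\rho-1)^2/\kappa$.
\end{proof}

\section{Applications}

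\subsection{Adaptive Control}

Section 5 of \cite{SM}, drawing on \cite{cdc18} and \cite{pole18}, shows that two switching adaptive controllers satisfy Definition \ref{def_conv} with $f$ the identity. The first is a one-step-ahead controller for first-order plants whose parameters lie in a compact set on which the input coefficient does not vanish. The second is a pole-placement controller for plants whose parameters lie in the union of two compact convex sets of coprime models. Theorems \ref{thm_path}--\ref{thm_umd} apply to both with $L=1$. For each prescribed $\lambda_1\in(\lambda,1)$, the allowance $c_0$ for jumps now affects only the gain.

Theorem \ref{thm_path} also covers paths which are slow only in the long run. If
\[
\limsup_{t\to\infty}\frac{\Var(t_0,t)}{t-t_0}\le\bar\epsilon,
\]
then for any controller satisfying Definition \ref{def_conv} with $c>1$, and with $r=w=0$, it gives
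\[
\limsup_{t\to\infty}\frac{\ln x(t)}{t}\le\ln\lambda+\sqrt{\frac{c\,\kappa(c)L\bar\epsilon}{\lambda}} .
\]
By the ergodic theorem, this holds almost surely when the parameter is a stationary ergodic process in $\cS$ with mean step size $\bar\epsilon$. Such a process may have arbitrarily long bursts of large jumps, and then its paths lie in no class $s(\cS,c_0,\epsilon)$ with $\epsilon$ small.

\subsection{Linear Time-Varying Systems}

Lemma \ref{lem_int} applies directly in continuous time. Consider $\dot z=A(t)z$ on $[0,T]$, where $A$ has finite total variation $\Var_{[0,T]}A$. Suppose that, for some $c>1$ and $\alpha>0$,
\[
\|e^{A(k)t}\|\le ce^{-\alpha t},\qquad k\in[0,T],\quad t\ge0 .
\]
Let $z(0)\ne0$ and $V(t):=c\Var_{[0,t]}A$. Variation of constants around $A(k)$ shows that $e^{\alpha t}\|z(t)\|$ satisfies the inequality in \eqref{int_ineq} with $\nu=0$, for all $\tau\le t$ and all $k\in[0,T]$. So does its running maximum: if the maximum over $[0,t]$ is attained by time $\tau$ there is nothing to prove, and otherwise we use the inequality at the time where it is attained. Lemma \ref{lem_int} therefore gives
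\[
\|z(T)\|\le15c\,\exp\Bigl(-\alpha T+\sqrt{c\,\kappa(c)\,T\Var_{[0,T]}A}\Bigr)\|z(0)\| .
\]

Consequently, suppose that the frozen bound holds at all times and that the variation of $A$ over every interval of length $T$ is at most $c_0+\epsilon T$. Then the system is uniformly exponentially stable whenever
\[
\epsilon<\frac{\alpha^2}{c\,\kappa(c)} .
\]
In terms of the same data, the total-variation criterion of \cite{gao}, \cite{liu} is of order $\alpha^3/(c^6\sup_t\|A(t)\|)$. By \eqref{kappa_bd}, $\kappa(c)$ is also strictly smaller than the constant $\ln\min\{2,c\}$ recalled in the Introduction for Lipschitz coefficients. For example, $\kappa(2)=\ln\frac{1+\sqrt5}{2}\approx0.481$, whereas $\ln2\approx0.693$. We do not claim that $\kappa(c)$ is optimal among linear systems.

\section{Summary and Conclusion}

We have shown that a convolution bound for constant parameters yields a convolution-type bound along every parameter path, with a loss in the exponent of at most a constant times the square root of the average variation. This gives margins for time-variation and for unmodelled dynamics which hold at a prescribed decay rate and are independent of the allowance for jumps.

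Over the class of plants and nonlinear controllers of \cite{SM}, the worst-case tolerance to time-variation is now known up to an absolute factor for all values of the data. Its leading constant is known exactly, for each $c>1$, as $\lambda_1/\lambda\to1$. The exact value away from this limit remains open, as does the best constant when the controller is required to be linear.

\end{document}
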